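# Minimax Regret for Finite-Action Linear MDPs with Adaptive Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear Markov decision processes with $d$ features, $A$ actions, horizon $H$ and $K$ episodes, when an adversary who has seen the past chooses each initial state. The best known regret for this protocol is $\tilde O(d\sqrt{H^3K})$, and the lower bound that matches it needs exponentially many actions. We give an algorithm whose regret is $\tilde O(H^2d^{3/4}(\log A)^{1/4}\sqrt K)$ plus a burn-in term polynomial in $d$, $H$ and $\log(AK)$. Neither term depends on the number of states. For every $d\le A\le 2^d$, a lower bound matches the leading term up to a factor of $H$ and powers of $\log K$. In particular, when the number of actions is at least $d$ and polynomial in $d$, the optimal exponent of the dimension is $3/4$. The algorithm is not computationally efficient.

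## 1 Introduction

In a recommendation session or a course of treatment, a learner takes a short sequence of actions in a state space too large to enumerate. The linear Markov decision process (MDP) of [14] makes such problems tractable by assuming that transition probabilities are linear in $d$ known features. How many episodes the learner needs can depend on how episodes begin.

1. **Fixed or i.i.d. initial states.** The learner can rerun a policy and obtain independent samples.
2. **Oblivious initial states.** The sequence is arbitrary, but it does not react to the outcomes.
3. **Adaptive initial states.** Which user returns, or which patient is referred, may depend on how earlier episodes went.

The standard optimistic analyses [14, 12] cover the third case. Their confidence intervals are at least $\sqrt d$ standard errors wide, and their regret is at best of order $d\sqrt K$, however few actions there are. This rate is optimal with $2^{\Omega(d)}$ actions [20]. With few actions, linear bandits with oblivious contexts admit regret $\tilde O(\sqrt{dK})$ [3, 7]. Whether that rate extends to MDPs with arbitrary initial states is the linear-kernel case of an open problem of Vakili [18].

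This paper determines the dependence on the dimension in the adaptive case when $A\ge d$.

### 1.1 Contributions

1. Section 3 contains our main result (Theorem 2): regret $\tilde O(H^2(\kappa\log A)^{1/4}\sqrt{dK})$ after a polynomial burn-in, where $\kappa=\min\{d,A^{H-1}\}$. To our knowledge, it is the first $\sqrt K$ bound for this protocol whose leading term is sublinear in $d$ and polynomial in $H$. It improves on $d\sqrt{H^3K}$ once $d$ exceeds $H^2\log A$ by logarithmic factors.
2. Section 2 gives a lower bound (Theorem 1) showing that the dependence on $d$, $A$ and $K$ is optimal for $d\le A\le2^d$. It comes from a one-step construction, for whose rate we claim no priority (see Section 4).

### 1.2 Notation

We write $\|x\|_M^2=x^\top Mx$ and $|x|$ for the Euclidean norm. State-action pairs are written $z=(s,a)$. The symbols $c,C$ are universal constants. We write $x\lessapprox y$ if $x\le (CdH\log(AK))^Cy$.

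## 2 Linear MDPs with Adaptive Initial States

The learner knows a finite state space $\mathcal S$ of arbitrary size, a set of $A\ge2$ actions, the horizon $H\ge2$ and the number of episodes $K$. It also knows rewards $r_h(z)\in[0,1]$ and features $\phi(z)\in\mathbb R^d$ with $|\phi(z)|\le1$.

**Definition 1.** A transition model $P=(P_h)_{h\le H}$ is *linear* if, for every $h$ and $V:\mathcal S\to\mathbb R$, there is a vector $\theta_h^P(V)$ of norm at most $\sqrt d\|V\|_\infty$ with
$$P_hV(z):=\sum_{s'}P_h(s'|z)V(s')=\langle\phi(z),\theta^P_h(V)\rangle\qquad\text{for all }z.$$

We take the solution of least norm, which is linear in $V$. For the unknown true model we drop the superscript.

Before episode $t$, an adversary chooses $s_{t,1}$. It may use the true model, all earlier episodes and its own randomness. The learner then generates $z_{t,1},\dots,z_{t,H},s_{t,H+1}$. With $V^\pi$ the value of policy $\pi$ and $V^\star$ the optimal value, the regret is
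$$\mathrm{Reg}(K)=\mathbb E\sum_{t=1}^K\Big(V_1^\star(s_{t,1})-\sum_{h=1}^Hr_h(z_{t,h})\Big).$$
For $f=(f_h)$, let $J_t^{P'}(\pi,f)$ be the expectation of $\sum_hf_h(z_h)$ when $\pi$ is run from $s_{t,1}$ in model $P'$. We write $J_t$ for the true model.

### 2.1 A lower bound

**Theorem 1.** *Let $d\ge C$, $A\ge2$, $H\ge2$ and $K\ge d^4$. There are $\mathcal S,\phi,r$ such that, for every learner, some linear model and some adversary force*
$$\mathrm{Reg}(K)\ge cH\min\Big\{A,\ \frac{d\log A}{\log d},\ d^2\Big\}^{1/4}\sqrt{\frac{dK}{\log K}}.$$

The proof is in Appendix B. The adversary repeatedly hides, among decoys, an action that is slightly aligned with the learner's current estimation error.

These instances satisfy Assumption 1 of [18] for the linear kernel, whose information gain is $\gamma_K=O(d\log K)$. So if the arbitrary initial states of [18] may be adaptive, no bound of the form $\mathrm{poly}(H,\log(AK))\sqrt{\gamma_KK}$ holds for all kernels.

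### 2.2 Review of least squares

Put $\phi_{t,h}=\phi(z_{t,h})$ and
$$\Lambda_{t,h}=I+\sum_{i<t}\phi_{i,h}\phi_{i,h}^\top,\qquad\hat\theta_{t,h}(V)=\Lambda_{t,h}^{-1}\sum_{i<t}\phi_{i,h}V(s_{i,h+1}).$$
We use two standard facts [1]. First, fix $h$ and $V$ with $\|V\|_\infty\le1$. With probability at least $1-\delta$, for all $t\le K$,
$$\|\hat\theta_{t,h}(V)-\theta_h(V)\|_{\Lambda_{t,h}}\le\sqrt d+\sqrt{d\log(1+K)+2\log(1/\delta)}.\tag{1}$$
Second, if $M_1\succ0$, $M_{t+1}\succeq M_t+x_tx_t^\top$ and $\|x_t\|_{M_t^{-1}}\le1$, then
$$\sum_{t\le K}\|x_t\|^2_{M_t^{-1}}\le2\log\frac{\det M_{K+1}}{\det M_1}.\tag{2}$$

Inequality (1) allows a single prediction to be off by $\sqrt d$ standard errors. However, being told of a prediction that is off by more than $k$ standard errors lets us reduce the squared error norm by $k^2$. About $d/k^2$ such corrections should therefore suffice for the whole run. We will treat each possible list of corrections as an expert.

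An MDP creates three difficulties. The regression target changes over time. Corrections are needed at states that have never been visited. Finally, the experts' policies must be compared without knowing the dynamics.

## 3 Corrected Least Squares for Linear MDPs

We first subtract a coarse optimistic value function. The remaining rewards are uniformly of size nearly $K^{-1/2}$, so all three difficulties will contribute only lower-order terms.

We assume $K\ge(CdH\log(AK))^C$ for a large $C$. Otherwise the trivial bound $HK$ proves Theorem 2. Set
$$\tau=K^{-0.45},\qquad\lambda=K^{-1.05},\qquad\iota=6d\log K,\qquad L=\log(4AHK^3),$$
$$\kappa=\min\{d,A^{H-1}\},\qquad k=(\kappa L)^{1/4},\qquad y=H\sqrt{\iota/K},\qquad\eta=\frac1{kH}\sqrt{\frac{L\iota}{\kappa K}}.$$
A radius $1\le\beta\lessapprox1$ is fixed below. Let $B=4\beta H$ and $G=(H+1)B\tau$. We omit the index $t$ when it is clear.

**Coarse values.** Let $\mathbb G$ be the multiples of $K^{-3}$ in $[-K,K]$. A new *epoch* starts at $t=1$, and whenever some $\det\Lambda_{t,h}$ exceeds twice its value at the start of the current epoch. There are $O(dH\log K)$ epochs.

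Initially $Q_h\equiv H-h+1$, and always $V_{H+1}\equiv0$. At the start of an epoch, for $h=H,\dots,1$, round $\hat\theta_{t,h}(V_{h+1})$ and $\frac32\Lambda_{t,h}^{-1}$ entrywise to $\mathbb G$. Call the results $\tilde\theta_h$ and $M_h$, and set
$$w_h=\|\phi\|_{M_h},\qquad Q_h\leftarrow\min\Big\{Q_h,\big(r_h+\langle\phi,\tilde\theta_h\rangle+\tfrac B2w_h\big)_+\Big\},\qquad V_h(s)=\max_aQ_h(s,a).$$
Throughout the epoch, $\|\phi\|_{\Lambda_{t,h}^{-1}}\le w_h\le2\|\phi\|_{\Lambda_{t,h}^{-1}}$.

Let $\chi_h(z)=\mathbf 1\{w_h(z)\le\tau\}$, and let $\chi_{t,h}$ be its value at $z_{t,h}$ in episode $t$. Call $(s,a)$ *admissible* if $V_h(s)-Q_h(s,a)\le HB\tau$. The *residual reward* $g$ and its known part $g^\circ$ are
$$g_h^\circ=(1-\chi_h)Q_h+\chi_hr_h-V_h,\qquad g_h=g_h^\circ+\chi_h\langle\phi,\theta_h(V_{h+1})\rangle.$$
The finite class $\Pi_t$ has one policy for each choice of vectors $x_h,x_h'\in\mathbb G^d$, $h\le H$. That policy takes the admissible action maximizing $g_h^\circ+\chi_h\langle\phi,x_h\rangle+\langle\phi,x_h'\rangle$, with ties broken in a fixed order.

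**A working model.** Let $\mathcal F_h$ be the linear span of the functions $g_h^\circ$, $\phi^{(i)}$, $\chi_h\phi^{(i)}$ and $\chi_h\phi^{(i)}\phi^{(j)}$, where superscripts denote coordinates. For $\pi\in\Pi_t$, consider the space spanned by $V_h$ and the functions $s\mapsto f(s,\pi_h(s))$, $f\in\mathcal F_h$.

This space has dimension $O(d^2)$. It is determined by the rounded vectors and matrices of all epochs so far and the parameters of $\pi$, hence by $O(d^3H^2\log K)$ elements of $\mathbb G$. Let $\mathcal V$ be the union of these spaces over all $h$ and all possible values of those elements. The set $\mathcal V$ does not depend on the data.

Let $\mathcal P_t$ be the set of linear models $P'$ with
$$\|\hat\theta_{t,h}(V)-\theta_h^{P'}(V)\|_{\Lambda_{t,h}}\le\beta\|V\|_\infty\qquad\text{for all }h\text{ and }V\in\mathcal V.$$
In an $m$-dimensional space, the sup-norm unit ball has a $\frac12$-net of size at most $5^m$. By linearity, a bound on the net extends to the ball at the cost of a factor $2$. So (1) and a union bound give $\beta\lessapprox1$ with
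$$\mathbb P(P\in\mathcal P_t\text{ for all }t\le K)\ge1-1/K.\tag{3}$$
The count in this union bound does not depend on $\beta$.

Choose any $\tilde P_t\in\mathcal P_t$, and write $\tilde J_t$ and $\tilde{\mathbb E}$ for expectations in it. Let $\|f\|$ be the largest value of $|f_h(z)|$ over all $h$ and admissible $z$. Define
$$D_t(\pi)=\sup\big\{|J_t^{P'}(\pi,f)-\tilde J_t(\pi,f)|:\ P'\in\mathcal P_t,\ f_h\in\mathcal F_h,\ \|f\|\le1\big\}\le2H.$$
If $\mathcal P_t$ is empty, take any linear model and $D_t=0$.

**A second regression.** This regression gives most of its weight to samples with $\chi=1$:
$$\Gamma_{t,h}=\frac{\Lambda_{t,h}}{B^2}+\frac1{H^2}\sum_{i<t}\chi_{i,h}\phi_{i,h}\phi_{i,h}^\top,$$
$$\bar\theta_{t,h}=\Gamma_{t,h}^{-1}\Big(\frac{\Lambda_{t,h}}{B^2}\hat\theta_{t,h}(V_{t,h+1})+\frac1{H^2}\sum_{i<t}\chi_{i,h}\phi_{i,h}V_{t,h+1}(s_{i,h+1})\Big).$$

**Test states.** For $x\in\mathbb R^d$, let
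$$E_{t,h}(x)=\big\{s:\ |\langle\phi(s,a),x\rangle|>k\|\phi(s,a)\|_{\Gamma_{t,h}^{-1}}\text{ for some }a\big\}.$$

**Lemma 1.** *For each $t,h$, the learner can choose a list of $K^2$ test states with the following property. For every $x$ such that $E_{t,h}(x)$ contains no test state, every policy run from $s_{t,1}$ in $\tilde P_t$ has $s_h\in E_{t,h}(x)$ with probability at most $1/K$.*

**Experts.** A *correction* is a tuple $(t,h,j,a,\pm)$. Its vector is $\pm k\phi(z)/\|\phi(z)\|_{\Gamma_{t,h}^{-1}}$, where $z$ pairs the $j$th test state for $(t,h)$ with action $a$. The vector is zero if $\phi(z)=0$.

An *expert* $e$ is a finite list of corrections. Its prior weight is $p_1(e)=\frac12\exp(-L|e|)$, and these weights sum to one. Let $c^e_{t,h}$ be the sum of the vectors of its corrections for step $h$ and episodes up to $t$. Its estimate of the residual reward is
$$g_h^e=g_h^\circ+\chi_h\langle\phi,\bar\theta_{t,h}-\Gamma_{t,h}^{-1}c_{t,h}^e\rangle,\quad\text{clipped to }[-G,0].$$
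All experts use the same bonus:
$$b_h=\frac ky\chi_h\|\phi\|^2_{\Gamma_{t,h}^{-1}},\qquad u_t(\pi)=\tilde J_t(\pi,b)+GD_t(\pi).$$
Expert $e$ recommends a policy $\pi_t^e$ that maximizes $\tilde J_t(\pi,g^e)+u_t(\pi)$ over $\Pi_t$.

**Scores.** Given weights $p_t$, write $\hat\theta_h=\hat\theta_{t,h}(V_{h+1})$ and define
$$\psi_h(\pi)=\tilde{\mathbb E}_\pi[(\chi_h\phi)(z_h)],\qquad\Sigma_h=\lambda\Lambda_{t,h}+\sum_ep_t(e)\,\tilde{\mathbb E}_{\pi_t^e}[(\chi_h\phi\phi^\top)(z_h)].$$
The score of $\pi$ is $Y_t(\pi)=F_t^\circ(\pi)+X_t(\pi)+3\eta v_t(\pi)$, where
$$F_t^\circ(\pi)=\tilde J_t(\pi,g^\circ)+\sum_{h<H}\langle\psi_h(\pi),\hat\theta_h\rangle+2u_t(\pi),\qquad v_t(\pi)=H^2\sum_{h<H}\|\psi_h(\pi)\|^2_{\Sigma_h^{-1}},$$
$$X_t(\pi)=\sum_{h<H}\chi_{t,h}\,\psi_h(\pi)^\top\Sigma_h^{-1}\phi_{t,h}\,\big(V_{h+1}(s_{t,h+1})-\langle\phi_{t,h},\hat\theta_h\rangle\big).$$

> **Algorithm 1: Corrected least squares with exponential weights**
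>
> For $t=1,\dots,K$:
> 1. Observe $s_{t,1}$. If an epoch starts, update $Q$, $V$ and $w$.
> 2. Choose $\tilde P_t$ and the test states. Find each expert's policy $\pi_t^e$.
> 3. Draw $e_t\sim p_t$ and run $\pi_t=\pi_t^{e_t}$ for one episode.
> 4. Set $p_{t+1}(e)\propto p_t(e)\exp(\eta Y_t(\pi_t^e))$.

**Theorem 2.** *For every linear model and every adaptive adversary, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le CH^2\big(\min\{d,A^{H-1}\}\log(AK)\big)^{1/4}\sqrt{dK\log K}+\big(CdH\log(AK)\big)^C.$$

Lemma 1 and Theorem 2 are proved in Appendix A.

### 3.1 Interpreting the regret

Up to powers of $\log K$, tolerating errors of $k$ standard errors costs $kH^2\sqrt{dK}$. Competing with all lists of $Hd/k^2$ corrections costs $H^2\sqrt{\kappa LdK}/k$. Balancing the two gives the fourth root.

Once $K$ exceeds a fixed polynomial in $d$ and $H$, Theorems 1 and 2 give the following rates, up to powers of $\log K$.

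| Regime | Lower bound | Upper bound |
|---|---|---|
| $d\le A\le2^d$, any $H$ | $Hd^{3/4}(\log A)^{1/4}\sqrt K$ | $H^2d^{3/4}(\log A)^{1/4}\sqrt K$ |
| $A\le d$, $H=2$ | $A^{1/4}\sqrt{dK}$ | $A^{1/4}\sqrt{dK}$ |
| $A$ and $H$ constant | $\sqrt{dK}$ | $\sqrt{dK}$ |

At $A=2^d$, the first row recovers the familiar rate $d\sqrt K$.

## 4 Related Work

- **Linear MDPs.** Jin et al. [14] proved regret $\tilde O(\sqrt{d^3H^4K})$. Zanette et al. [19] obtained linear dependence on $d$ with an inefficient algorithm. He et al. [12] and Agarwal et al. [2] reached $\tilde O(d\sqrt{H^3K})$ efficiently after a polynomial burn-in, matching [20]. We borrow from [12] the monotone, rarely updated optimistic values and the splitting of the regression error into a main term and a low-variance remainder.

- **Contextual bandits.** The $\tilde O(\sqrt{dK})$ bounds of [3, 7] need oblivious contexts. For adaptive contexts, [1] gives $\tilde O(d\sqrt K)$ and [9] gives $\tilde O(\sqrt{AdK})$. Lattimore [16] shows that adaptive covariates make estimation intrinsically harder.

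- **The fourth root in one step.** We recall a 2026 preprint by T. Jin on linear contextual bandits with adaptive action sets. As we remember it, it states the rates $A^{1/4}\sqrt{dK}$ for $A\le d$ and $(d\log A)^{1/4}\sqrt{dK}$ for larger $A$. We have not been able to verify this reference, and no proof here relies on it. We claim no priority for the one-step rates or for correcting least squares in that setting. Our contribution is the upper bound with unknown dynamics and general horizon.

- **Fresh batches and kernels.** Liu et al. [17] use fresh on-policy batches from a fixed initial state to avoid covering value functions. Kayal et al. [15] use samples chosen independently of the noise for reward-free kernel learning. Theorem 1 limits what such methods can achieve for regret when initial states are adaptive.

- **Techniques.** Bounding the number of corrections by a potential is familiar from private multiplicative weights [10]. Enumerating correction times as experts goes back to [5]. Our scores combine the linear bandit estimator of [8] with the variance bonuses of [4, 6].

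## 5 Conclusion

With adaptive initial states and $d\le A\le\mathrm{poly}(d)$ actions, the minimax regret of linear MDPs scales as $d^{3/4}\sqrt K$, up to factors of $H$ and logarithms. Several questions remain. Our bounds differ by a factor of $H$, and they leave a gap when $A<d$ and $H>2$. The burn-in is a large polynomial, so Theorem 2 gives no rate for kernels whose effective dimension grows quickly with $K$. Finally, we do not know whether $d^{3/4}\sqrt K$ is attainable in polynomial time.

## A Proof of Theorem 2

We first construct the test states and reduce the regret to the residual reward. We then exhibit a short list of corrections whose recommendations are nearly optimal, and show that the algorithm competes with it.

**Proof of Lemma 1.** For $h=1$, use copies of $s_{t,1}$.

For $h\ge2$, take pairs $z_1,\dots,z_m$, $m\le d$, whose features form a basis of maximal volume for the span of all features (a barycentric spanner [13]). By Cramer's rule, every feature has coefficients in $[-1,1]$ in this basis. Linearity gives $\tilde P_{t,h-1}(\cdot|z)\le d\nu$ for all $z$, where $\nu$ is the average of the laws $\tilde P_{t,h-1}(\cdot|z_i)$.

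On $n$ states, membership in $E_{t,h}(x)$ is determined by the signs of $2An$ affine functions of $x$. These have at most $(CAn)^d$ sign patterns, so the family of sets has VC dimension $D=O(d\log(dA))$. By the $\epsilon$-net theorem [11], some set of $O(\frac D\epsilon\log\frac D\epsilon)$ states meets every member of $\nu$-measure greater than $\epsilon$. For $\epsilon=1/(dK)$, this size is $\lessapprox K$, hence at most $K^2$. ∎

Let $T$ be the largest $t\le K$ such that $P\in\mathcal P_i$ for all $i\le t$. The event $\{t\le T\}$ is determined before episode $t$. By (3), episodes after $T$ add at most $H$ to the regret. From now on, sums over $t$ stop at $T$ unless stated otherwise. By (2) and Cauchy–Schwarz,
$$\mathbb E\sum_tJ_t(\pi_t,w^2)\lessapprox1,\qquad\mathbb E\sum_tJ_t(\pi_t,w)\lessapprox\sqrt K.\tag{4}$$

**Lemma 2.** *For $t\le T$, we have $0\le Q_h-r_h-P_hV_{h+1}\le Bw_h$ and $V_h\ge V_h^\star$. On admissible pairs, $-G\le g_h\le0$. For every $\pi\in\Pi_t$,*
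$$(V_1^\star-V_1^\pi)(s_{t,1})\le\max_{\pi'\in\Pi_t}J_t(\pi',g)-J_t(\pi,g)+\frac B\tau J_t(\pi,w^2)+\frac1K.$$

*Proof.* At the start of an epoch,
$$|\langle\phi,\tilde\theta_h\rangle-P_hV_{h+1}|\le(\beta H+1)w_h\le Bw_h/2.$$
So the new entry in the minimum defining $Q_h$ exceeds $r_h+P_hV_{h+1}$ by between $0$ and $Bw_h$. Older entries remain upper bounds because $V_{h+1}$ only decreases. Backward induction gives $V_h\ge V^\star_h$. The range of $g$ follows from
$$g_h=(Q_h-V_h)-\chi_h(Q_h-r_h-P_hV_{h+1}).$$

Put $\bar g_h=r_h+P_hV_{h+1}-V_h$. Telescoping gives $(V_1^\pi-V_1)(s_{t,1})=J_t(\pi,\bar g)$ for every policy. Also
$$0\le g_h-\bar g_h\le(1-\chi_h)Bw_h\le Bw_h^2/\tau.$$
It remains to find a policy in $\Pi_t$ that is within $1/K$ of optimal for $g$.

Let $W_h$ be the optimal values for $g$. We have $g\le0$ everywhere, and $g\ge-B\tau$ on actions that maximize $Q_h$. Thus $-HB\tau\le W_h\le0$. An inadmissible action has $g_h<-HB\tau$ and cannot be optimal. The optimal action values are
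$$g_h^\circ+\chi_h\langle\phi,\theta_h(V_{h+1})\rangle+\langle\phi,\theta_h(W_{h+1})\rangle.$$
Rounding both vectors to $\mathbb G^d$ changes these values by at most $2K^{-2}$. The resulting policy lies in $\Pi_t$ and loses at most $4HK^{-2}\le1/K$. ∎

**Lemma 3.** *For $t\le T$, $\pi\in\Pi_t$ and $f_h\in\mathcal F_h$, we have $|J_t(\pi,f)-\tilde J_t(\pi,f)|\le\|f\|D_t(\pi)$. Moreover, $\mathbb E\sum_tD_t(\pi_t)\lessapprox\sqrt K$.*

*Proof.* The first claim holds because $P\in\mathcal P_t$.

Let $P'\in\mathcal P_t$ and $\|f\|\le1$, and let $U_h$ be the values of $\pi$ for $f$ in $P'$. Then $U_h(s)=(f_h+\langle\phi,\theta_h^{P'}(U_{h+1})\rangle)(s,\pi_h(s))$. Hence $U_h\in\mathcal V$ and $\|U_h\|_\infty\le H$. Telescoping under $P$ gives
$$|J^{P'}_t(\pi,f)-J_t(\pi,f)|\le\sum_h\mathbb E_\pi|(P'_h-P_h)U_{h+1}(z_h)|\le2\beta HJ_t(\pi,w).$$
This also applies to $\tilde P_t$, so $D_t(\pi)\le BJ_t(\pi,w)$. Now use (4). ∎

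We turn to the second regression. Fix $h$ and suppress it, writing $V_i=V_{i,h+1}$ and $s_i'=s_{i,h+1}$. Its error decomposes as
$$\Gamma_t(\bar\theta_t-\theta(V_t))=B^{-2}\Lambda_t\big(\hat\theta_t(V_t)-\theta(V_t)\big)+\xi_t-R_t,\tag{5}$$
where
$$\xi_t=\frac1{H^2}\sum_{i<t}\chi_i\phi_i\big(V_i(s'_i)-PV_i(z_i)\big),$$
$$R_t=\frac1{H^2}\sum_{i<t}\chi_i\phi_i\big((V_i-V_t)(s'_i)-P(V_i-V_t)(z_i)\big).$$
The vector $\xi_t$ is a martingale, and $R_t$ accounts for the changing target.

Since $\Gamma_t\succeq\Lambda_t/B^2$, the first term on the right of (5) has $\Gamma_t^{-1}$-norm at most $1$ for $t\le T$. For the same reason, $\chi(z)=1$ implies $\|\phi(z)\|_{\Gamma_t^{-1}}\le B\tau\le1$. Therefore (2) gives, on every run,
$$\sum_{t\le K}H^{-2}\chi_t\|\phi_t\|^2_{\Gamma_t^{-1}}\le2d\log(1+K+KB^2)\le\iota.\tag{6}$$

**Lemma 4.** *For each $h$, $\mathbb E\max_{t\le T}\|R_{t,h}\|_{\Gamma_{t,h}^{-1}}\lessapprox K^{-0.35}$.*

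*Proof.* For $i\le T$, let $\Delta_i=V_i-V^\star_{h+1}\ge0$. Since $\pi_i$ takes admissible actions, Lemma 2 and telescoping give
$$\Delta_i(s)\le V_i(s)-V_{h+1}^{\pi_i}(s)\le\mathbb E_{\pi_i}\Big[\sum_{h'>h}\big(HB\tau+Bw_{h'}(z_{h'})\big)\,\Big|\,s_{h+1}=s\Big].$$
By Jensen's inequality and (4),
$$\mathbb E\sum_{i\le T}P(\Delta_i^2)(z_i)\lessapprox K\tau^2+1\lessapprox K^{0.1}.$$

Fix $x\in\mathbb G^d$ and one of the finitely many functions $V$ that the algorithm could produce as $V_{h+1}$. Let $\Delta_i^V=\min\{(V_i-V)_+,\Delta_i\}$. Let $a_i$ be $\chi_i\langle x,\phi_i\rangle/(2B\tau)$, clipped to $[-1,1]$. Then
$$Z_t(x,V)=H^{-2}\sum_{i<t,\ i\le T}a_i\big(\Delta_i^V(s_i')-P\Delta_i^V(z_i)\big)$$
is a martingale. Its increments are at most $1$ in absolute value and have conditional variance at most $P(\Delta_i^2)(z_i)$. Since $\exp(q)\le1+q+q^2$ for $|q|\le1$,
$$\mathbb E\exp\Big(Z_t(x,V)-\sum_{i\le T}P(\Delta_i^2)(z_i)\Big)\le1.$$
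The logarithm of the number of triples $(t,x,V)$ is $\lessapprox1$. Summing over them and applying Jensen's inequality gives $\mathbb E\max Z_t(x,V)\lessapprox K^{0.1}$.

For $t\le T$, choose $x^*$ with $\|x^*\|_{\Gamma_t}=1$ and $\langle x^*,R_t\rangle=\|R_t\|_{\Gamma_t^{-1}}$. Then $|x^*|\le B$, and $\chi_i|\langle x^*,\phi_i\rangle|\le B\tau$ for $i<t$. Round $x^*$ to $x\in\mathbb G^d$, so that $|x-x^*|\le K^{-2}$, and take $V=V_t$. Since $V^\star_{h+1}\le V_t\le V_i$, neither truncation has any effect. Using $|R_t|\le K$,
$$\|R_t\|_{\Gamma_t^{-1}}\le2B\tau Z_t(x,V_t)+1/K.$$
Taking the maximum over $t$ and then expectations proves the lemma. ∎

**Lemma 5.** *There is a random expert $e^*$ with $\mathbb E|e^*|\le H\iota/k^2$ such that, for all $t,h$, the set $E_{t,h}(\Gamma_{t,h}^{-1}(\xi_{t,h}-c^{e^*}_{t,h}))$ contains no test state.*

*Proof.* We build the list as the run proceeds. For each $h$, let $c$ be the current sum of correction vectors and track $\Psi=\|\xi_t-c\|^2_{\Gamma_t^{-1}}$, which starts at $0$.

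At the start of episode $t$, suppose some test state and action have a feature $\phi$ with $|\phi^\top\Gamma_t^{-1}(\xi_t-c)|>k\|\phi\|_{\Gamma_t^{-1}}$. Append the corresponding correction, with the sign of this inner product. Then $\Psi$ changes by
$$k^2-2k\,\frac{|\phi^\top\Gamma_t^{-1}(\xi_t-c)|}{\|\phi\|_{\Gamma_t^{-1}}}<-k^2.$$
Repeat until no such pair remains. This takes finitely many steps because $\Psi\ge0$.

During the episode, $\Gamma_{t+1}\succeq\Gamma_t$ is determined before $s'_t$ is drawn. The noise $V_t(s_t')-PV_t(z_t)$ is conditionally centered and at most $H$ in absolute value. So the conditional expected increase of $\Psi$ is at most $H^{-2}\chi_t\|\phi_t\|^2_{\Gamma_t^{-1}}$. By (6), step $h$ receives at most $\iota/k^2$ corrections in expectation. ∎

Define the payoff $F_t(\pi)=\tilde J_t(\pi,g)+2u_t(\pi)$ and the slack
$$\zeta_t=Hky+B\tau\sum_h\|R_{t,h}\|_{\Gamma_{t,h}^{-1}}+\frac HK.$$

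**Lemma 6.** *For $t\le T$, $\max_{\pi\in\Pi_t}J_t(\pi,g)\le F_t(\pi_t^{e^*})+2\zeta_t$.*

*Proof.* Consider an admissible pair whose state lies outside the set in Lemma 5. Clipping cannot increase the error, because $g_h\in[-G,0]$. By (5),
$$|g_h^{e^*}-g_h|\le\chi_h\big(k+1+\|R_t\|_{\Gamma_t^{-1}}\big)\|\phi\|_{\Gamma_t^{-1}}\le b_h+ky+B\tau\|R_t\|_{\Gamma_t^{-1}}.$$
The last step uses $k\ge1$ and $2q\le q^2/y+y$.

On the remaining admissible pairs, the error is at most $G\le1$. By Lemma 1, these have probability at most $1/K$ per step in $\tilde P_t$. Hence, for all $\pi\in\Pi_t$,
$$|\tilde J_t(\pi,g^{e^*})-\tilde J_t(\pi,g)|\le\tilde J_t(\pi,b)+\zeta_t.$$
Combining this with Lemma 3 and the definition of $\pi_t^{e^*}$,
$$\begin{aligned}J_t(\pi,g)&\le\tilde J_t(\pi,g^{e^*})+u_t(\pi)+\zeta_t\\&\le\tilde J_t(\pi_t^{e^*},g^{e^*})+u_t(\pi_t^{e^*})+\zeta_t\le F_t(\pi_t^{e^*})+2\zeta_t.\end{aligned}$$
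∎

**Lemma 7.** *For some $\rho\lessapprox K^{0.45}$,*
$$\mathbb E\sum_t\big(F_t(\pi_t^{e^*})-F_t(\pi_t)\big)\le\frac2\eta\,\mathbb E\log\frac1{p_1(e^*)}+20\eta KH^3\kappa+\rho.$$

*Proof.* Fix $t\le T$. Let $\mathbb E_t$ condition on everything before $e_t$ is drawn. Put
$$\alpha=\tau^2/\lambda=K^{0.15},\qquad\bar D=\mathbb E_tD_t(\pi_t),\qquad\delta_h=\theta_h(V_{h+1})-\hat\theta_h.$$
Then $F_t=F_t^\circ+\sum_{h<H}\langle\psi_h,\delta_h\rangle$. We have $\|\delta_h\|_{\Lambda_{t,h}}\le B$, $\|\psi_h\|_{\Lambda_{t,h}^{-1}}\le\tau$ and $\Sigma_h\succeq\lambda\Lambda_{t,h}$. Therefore
$$\chi_h|\psi_h^\top\Sigma_h^{-1}\phi|\le\alpha,\qquad\chi_h|\langle\phi,\delta_h\rangle|\le B\tau.$$
It follows that $|X_t|\lessapprox\alpha$ and $v_t\lessapprox\alpha$. Also $\|b\|\lessapprox K^{-0.4}$, so $|F_t^\circ|\lessapprox K^{-0.4}$. Since $\eta\lessapprox K^{-1/2}$, the assumption on $K$ ensures
$$|F_t^\circ|\le1,\qquad3\eta v_t\le1,\qquad\eta|X_t|\le\tfrac14,\qquad\eta|Y_t|\le1.$$
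Define
$$\epsilon_t=\alpha B\tau\bar D+\lambda B^2/\eta+2\eta H^2\alpha^2\bar D.$$
By Lemma 3, $\mathbb E\sum_t\epsilon_t\lessapprox K^{0.2}+K^{0.45}+K^{0.3}$.

*Claim 1: for all $\pi\in\Pi_t$, $|F_t^\circ+\mathbb E_tX_t-F_t|\le\eta v_t+\epsilon_t$.*

We have $\mathbb E_tX_t=\sum_ep_t(e)J_t(\pi_t^e,f)$, where $f_H=0$ and $f_h=\chi_h(\psi_h^\top\Sigma_h^{-1}\phi)\langle\phi,\delta_h\rangle\in\mathcal F_h$ for $h<H$. By Lemma 3, replacing $J_t$ by $\tilde J_t$ changes this by at most $\alpha B\tau\bar D$. After the replacement it equals
$$\sum_{h<H}\big(\langle\psi_h,\delta_h\rangle-\lambda\psi_h^\top\Sigma_h^{-1}\Lambda_{t,h}\delta_h\big).$$
The terms containing $\lambda$ have total size at most $\sum_{h<H}\sqrt\lambda B\|\psi_h\|_{\Sigma_h^{-1}}\le\eta v_t+\lambda B^2/\eta$.

*Claim 2: for all $\pi\in\Pi_t$, $\eta\,\mathbb E_tX_t^2\le2\eta v_t+\eta+\epsilon_t$.*

Split the last factor of each term of $X_t$ into centered noise, of size at most $H$, and $\langle\phi_{t,h},\delta_h\rangle$. The noise terms of different steps are orthogonal. Thus
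$$\mathbb E_tX_t^2\le2H^2\sum_ep_t(e)J_t(\pi_t^e,f')+2(H\alpha B\tau)^2,$$
where $f'_H=0$ and $f'_h=\chi_h(\psi_h^\top\Sigma_h^{-1}\phi)^2\in\mathcal F_h$ for $h<H$. The last term is at most $1$. By Lemma 3, the sum over $e$ is at most $\sum_{h<H}\|\psi_h\|^2_{\Sigma_h^{-1}}+\alpha^2\bar D$.

*Claim 3: $\sum_ep_t(e)v_t(\pi_t^e)\le H^3\kappa$.*

Fix $h<H$ and write $\psi^e=\psi_h(\pi_t^e)$. By Jensen's inequality, $\sum_ep_t(e)\psi^e\psi^{e\top}\preceq\Sigma_h$. So $\sum_ep_t(e)\|\psi^e\|^2_{\Sigma_h^{-1}}\le d$.

For the other bound, let $q^e$ be the law of $z_h$ under $\pi_t^e$ in $\tilde P_t$, and let $\bar q=\sum_ep_t(e)q^e$. Cauchy–Schwarz gives, for all $x$,
$$\langle x,\psi^e\rangle^2\le\|x\|_{\Sigma_h}^2\sum_z\frac{q^e(z)^2}{\bar q(z)}.$$
So $\|\psi^e\|_{\Sigma_h^{-1}}^2\le\sum_zq^e(z)^2/\bar q(z)$. Each $q^e$ is at most $A^h$ times the law of $z_h$ under uniformly random actions. Applying this to one factor $q^e$ and averaging over $e$ gives the bound $A^h$.

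We now combine the claims. Write $Y_t^e=Y_t(\pi_t^e)$, and similarly $X_t^e$. Let
$$Z_t^e=\mathbb E_tX_t^e-X_t^e-\eta\,\mathbb E_t(X_t^e)^2.$$
Claims 1 and 2 give
$$F_t(\pi_t^e)\le Y_t^e+Z_t^e+\eta+2\epsilon_t.\tag{7}$$
For each fixed $e$, $\mathbb E_t\exp(\eta Z_t^e)\le1$. Hence $\mathbb E\sum_ep_1(e)\exp(\eta\sum_tZ_t^e)\le1$. Although $e^*$ depends on the whole run, keeping only its term and applying Jensen's inequality gives
$$\mathbb E\sum_tZ_t^{e^*}\le\frac1\eta\,\mathbb E\log\frac1{p_1(e^*)}.\tag{8}$$
Since $\eta|Y_t^e|\le1$, the exponential weights update satisfies, on every run,
$$\sum_tY_t^{e^*}\le\frac1\eta\log\frac1{p_1(e^*)}+\sum_t\sum_ep_t(e)\big(Y_t^e+\eta(Y_t^e)^2\big).\tag{9}$$
We have $(Y^e_t)^2\le6+3(X_t^e)^2$. By Claims 1–3, the inner sum in (9) therefore has conditional mean at most
$$\mathbb E_tF_t(\pi_t)+10\eta H^3\kappa+9\eta+4\epsilon_t.$$
Combining (7)–(9) proves the lemma with $\rho=6\,\mathbb E\sum_t\epsilon_t$. ∎

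**Completing the proof.** By Lemma 3,
$$F_t(\pi_t)\le J_t(\pi_t,g)+3J_t(\pi_t,b)+3(\|b\|+G)D_t(\pi_t).$$
The last term has expected sum $\lessapprox K^{0.1}$. By (6),
$$\mathbb E\sum_tJ_t(\pi_t,b)\le kH^3\iota/y=kH^2\sqrt{\iota K}.$$
By Lemma 4, $\mathbb E\sum_t\zeta_t$ is at most $kH^2\sqrt{\iota K}$ plus a term $\lessapprox K^{0.2}$. By (4), the term $(B/\tau)J_t(\pi_t,w^2)$ in Lemma 2 has expected sum $\lessapprox K^{0.45}$.

Lemmas 2, 5, 6 and 7 now give, for some $\rho'\lessapprox K^{0.45}$,
$$\mathrm{Reg}(K)\le5kH^2\sqrt{\iota K}+\frac2\eta\Big(1+\frac{LH\iota}{k^2}\Big)+20\eta KH^3\kappa+\rho'.$$
For our choices of $\eta$ and $k$, the first three terms total $O(H^2(\kappa L)^{1/4}\sqrt{\iota K})$. Finally, $qK^{0.45}\le\sqrt K+q^{10}$ for every $q\ge0$, which puts $\rho'$ in the stated form. ∎

## B Proof of Theorem 1

We prove a lower bound for a Gaussian one-step game and then embed it in a linear MDP. Symbols introduced here are local to this appendix.

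**Parameters.** Let $b_0=16\cdot20^4$ and
$$\ell=\max\Big\{1,\min\Big\{\Big\lfloor\frac{\log A}{\log d}\Big\rfloor,\Big\lfloor\frac d{4b_0}\Big\rfloor\Big\}\Big\},\quad b=\Big\lfloor\frac{d-3}{2\ell}\Big\rfloor,\quad M=\min\{A,b\},\quad n=2\ell b.$$
For large $d$, we have $b\ge b_0$, $M^\ell\le A$ and $d/4\le n\le d-3$. Moreover,
$$\ell^2M\ge c\min\{A,\ d\log A/\log d,\ d^2\}.\tag{10}$$
Set
$$k=20M^{1/4},\quad\rho=\frac k{\sqrt b},\quad p=\Big\lfloor\frac b{4k^2}\Big\rfloor\ge1,\quad N=\Big\lfloor\frac Kp\Big\rfloor,\quad\mu=\frac1{10k}\sqrt{\frac MN}.$$
These choices give
$$\rho^2\le\tfrac14,\qquad p\rho^2\ell b\le n/8,\qquad pN\mu^2\ell\le n/8.\tag{11}$$

**The game.** Draw $\vartheta\sim\mathcal N(0,I_n)$. There are $p$ phases of $N$ rounds, with one menu of vectors of norm $\sqrt\ell$ per phase. Playing $x$ earns $\mu\langle x,\vartheta\rangle$, which is observed with standard Gaussian noise.

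At the start of a phase, condition on all earlier play and on all the adversary's earlier random draws. We maintain that $\vartheta$ then has law $\mathcal N(m,\Sigma)$, with $0\prec\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le n/4$.

At least $n/2=\ell b$ eigenvalues of $\Sigma$ are at least $1/2$. Split $\ell b$ corresponding eigenvectors into $\ell$ groups of size $b$. Let $\Pi_1,\dots,\Pi_\ell$ be the orthogonal projections onto their spans. We may write
$$\vartheta=\vartheta^\circ+\rho\sum_iG_i,\qquad G_i\sim\mathcal N(0,\Pi_i),\qquad\vartheta^\circ\sim\mathcal N\Big(m,\Sigma-\rho^2\sum_i\Pi_i\Big),$$
with independent summands.

The adversary draws $(G_i)$ from its conditional law given $\vartheta$. It draws independent uniform indices $J_i\in[M]$ and sets $G_{i,J_i}=G_i$. It draws the other $G_{ij}$ independently from $\mathcal N(0,\Pi_i)$. Given the past, the array $(G_{ij})$, the indices $(J_i)$ and $\vartheta^\circ$ are then independent. With $u_{ij}=G_{ij}/|G_{ij}|$, the menu is
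$$x_a=\sum_{i=1}^\ell u_{i,a_i},\qquad a\in[M]^\ell.$$

Conditioning on these draws keeps $\vartheta$ Gaussian and lowers $\operatorname{tr}\Sigma$ by $\rho^2\ell b$. Each observation also keeps it Gaussian and lowers the trace by at most $\mu^2\ell$. By (11), the invariant holds through all phases.

**The hidden indices are rarely found.** Fix a phase and a block $i$. Condition on the past, the array $(G_{ij})$, $\vartheta^\circ$ and all indices except $J_i$.

Let $\mathbb P_j$ be the law of play when $J_i=j$. Let $\mathbb P_0$ be its law when the summand $\rho G_i$ is removed from $\vartheta$. The menu is the same under all these laws. Let $\mathbf G$ be the $b\times M$ standard Gaussian matrix whose columns are the $G_{ij}$, written in a basis of block $i$. The chain rule gives
$$\frac1M\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{\mu^2\rho^2}{2M}\,\mathbb E_0\sum_{t=1}^N\sum_j\langle u_{i,a_{t,i}},G_{ij}\rangle^2\le\frac{\mu^2\rho^2N}{2M}\|\mathbf G\|_{\rm op}^2.$$
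We use the standard bound $\mathbb E\|\mathbf G\|_{\rm op}\le\sqrt b+\sqrt M\le2\sqrt b$. By Pinsker's inequality, in each round,
$$\mathbb P(a_{t,i}=J_i)\le\frac1M+\mu k\sqrt{N/M}\le0.6.$$

**Regret in the game.** For the action $a$ played in any round,
$$\langle x_J-x_a,\vartheta\rangle=\sum_i\langle u_{i,J_i}-u_{i,a_i},\vartheta^\circ\rangle+\rho\sum_i\big(|G_i|-\langle u_{i,a_i},G_i\rangle\big).$$
Given the past and $\vartheta^\circ$, each $\langle u_{ij},\vartheta^\circ\rangle$ is centered and sub-Gaussian with variance proxy $|\Pi_i\vartheta^\circ|^2/b$. Also $\mathbb E|\vartheta^\circ|^2\le n$. So the first sum has mean at least
$$-\sqrt{2\log M/b}\ \sum_i\mathbb E|\Pi_i\vartheta^\circ|\ge-2\ell\sqrt{\log M}\ge-0.1\ell k.$$

The $i$th term of the second sum is at least
$$\mathbf 1\{a_i\ne J_i\}|G_i|-\max_{j\ne J_i}|\langle u_{ij},G_i\rangle|.$$
Since $\mathbb E(|G_i|-\sqrt b)^2\le2$, its mean is at least $0.4\sqrt b-\sqrt2-\sqrt{2\log(2M)}\ge0.3\sqrt b$.

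Each round therefore has expected regret at least $0.2\mu\ell k$. The total is at least
$$0.2\mu\ell kpN\ge c(\ell^2M)^{1/4}\sqrt{dK}.\tag{12}$$

Let $\mathcal E=\{\mu\sqrt\ell|\vartheta|\le1\}$. Outside $\mathcal E$, a round has regret at most $2\mu\sqrt\ell|\vartheta|\le2\mu^2\ell|\vartheta|^2$. By (11), this contributes at most $n^2/4$ in total. Since $K\ge d^4$ and $d$ is large, (12) still holds, with a smaller $c$, when regret is counted only on $\mathcal E$.

**The MDP.** Fix a finite $\sqrt\ell K^{-2}$-net of the sphere of radius $\sqrt\ell$ in $\mathbb R^n$. The states are all $A$-tuples $(x_1,\dots,x_A)$ of net points, together with two absorbing states $\oplus$ and $\ominus$. The reward is $1$ in $\oplus$ and $0$ elsewhere.

At a tuple, action $a$ has feature $(1,x_a/\sqrt\ell,0,0)/\sqrt2$. The features at $\oplus$ and $\ominus$ are the last two coordinate vectors. Pad all features with zeros to dimension $d$.

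Let $R=1+2\sqrt{\log K}$. For $\vartheta\in\mathcal E$, action $a$ leads from a tuple to $\oplus$ with probability
$$\frac12+\frac{\mu\langle x_a,\vartheta\rangle}{2R},$$
and to $\ominus$ otherwise. This model is linear, with $|\theta_h(V)|\le\sqrt6\|V\|_\infty$.

Any learner for these MDPs can be run in the Gaussian game. Round each menu to the net, repeating entries to obtain $A$ actions. After an observation $o$, report $\oplus$ with probability $\frac12+\frac o{2R}$, clipped to $[0,1]$. On $\mathcal E$, rounding and clipping each change the probability of $\oplus$ by at most $K^{-2}$.

The MDP adversary runs the Gaussian adversary. After each episode, it draws $o$ from its conditional law in this simulation, given $\vartheta$, the action and the observed absorbing state. For every $\vartheta\in\mathcal E$, the true and simulated runs are then within total variation distance $2/K$.

An episode's regret is $(H-1)/(2R)$ times the regret of the corresponding round, up to $O(HK^{-2})$. Episodes after the first $pN$ have nonnegative expected regret. Averaging over $\vartheta$ and using (12), some $\vartheta\in\mathcal E$ satisfies
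$$\mathrm{Reg}(K)\ge\frac{H-1}{2R}\Big(c(\ell^2M)^{1/4}\sqrt{dK}-C\Big).$$
Together with (10), this proves Theorem 1. ∎
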